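# Distributionally Robust Stochastic Dominance over Long Horizons with Adaptive Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust dominance constraint compares a payoff with a benchmark over one period, under every distribution in an ambiguity set. We ask whether the comparison survives repetition when each period's distribution may be any member of the set, chosen in light of the past. For continuous payoffs on a compact space and a convex, weakly compact ambiguity set, we find the limit of the least per-period premium that secures dominance, with explicit error bounds. The formula covers second-order dominance of sums, second-order dominance of compounded wealth, and first-order dominance.

We apply it to summed returns in the Wasserstein portfolio model of Peng and Delage, with $\ell_1$ cost, a box support of diameter $\Delta$, and a benchmark that weights a subset of the assets equally. Feasibility at radius $\epsilon\le\Delta$ implies dominance at all long horizons under adaptive ambiguity of radius $\epsilon e^{-20\Delta/\epsilon}$. This is sharp up to the constant in the exponent.

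## 1. Introduction

A random earning $U$ dominates $V$ in the second order (SOSD) under $P$, written $U\succeq^P_{(2)}V$, if
$$\mathbb E_P(t-U)^+\le \mathbb E_P(t-V)^+\qquad\forall t\in\mathbb R .$$
Equivalently, every nondecreasing concave utility prefers $U$. Dentcheva and Ruszczyński (2003) introduced this relation as a constraint in optimization. Their distributionally robust version (2010), called DRSOSD, imposes it for every $P$ in a set $\mathcal P$. Peng and Delage (2024), and independently Mei et al. (2022), studied the problem
$$[\mathrm{WDRSOSDCP}]\qquad \min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad f(x,\xi)\succeq^P_{(2)}f_0(\xi)\quad\forall P\in\mathcal B(\epsilon),$$
where $\mathcal B(\epsilon)$ is the type-1 Wasserstein ball of radius $\epsilon$ around an empirical distribution $\hat P$ on a support $\Xi$.

DRSOSD uses the *same* distribution on both sides of the comparison. Peng and Delage give axioms for this choice and contrast it with the extensions of Montes et al. (2014), which use two distributions.

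The resulting certificate concerns one period, which is one week in their experiments. A portfolio is held for many periods. If the periods are independent, with laws in $\mathcal P$, the certificate passes to total earnings, because SOSD is closed under convolution. Return distributions, however, can respond to past returns.

**Which dominance relations survive when the distribution moves within $\mathcal P$ in response to the past?**

Our contributions are as follows.

- Under Assumption 1 below, Theorem 1 gives the exact long-run premium needed for dominance. Whenever the premium is nonzero, its sign decides dominance at all long horizons.
- Corollary 1 shows that a two-distribution comparison reappears, although the problem uses one law on both sides. The benchmark under its best distribution is compared with a *leveraged* version of the decision under its worst one.
- Theorem 2 determines, up to the constant in an exponent, how much adaptive ambiguity a WDRSOSDCP certificate covers in the portfolio model described in the abstract.

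**Relevant studies.**

- Aubrun and Nechita (2009) characterize first-order dominance between long i.i.d. sums, up to boundary cases, by moment generating functions. Mu et al. (2021) prove a counterpart for statistical experiments, and Fritz (2020) treats random walks on ordered groups. Xie et al. (2026) study long-horizon fractional orders for lognormal returns. These works fix the distribution. For bounded variables, the Aubrun–Nechita criterion is the first-order case of Theorem 1 with $\mathcal P$ a singleton.
- Our multi-period model is that of Epstein and Schneider (2003). Chen and Epstein (2022) prove a central limit theorem for such sets of laws, in which the worst case switches between distributions.
- Brandão et al. (2020) show that adaptive choice from convex sets does not change the error exponents of hypothesis testing. For dominance, adaptivity changes the leading term.

We know of no earlier long-horizon characterization of dominance under adaptive ambiguity.

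Section 2 sets up the model, Section 3 proves the formula, Section 4 treats portfolios, and Section 5 concludes.

## 2. Multi-Period Motivation

**Assumption 1.** The space $\Xi$ is compact and metric. The set $\mathcal P$ of Borel probability measures on $\Xi$ is nonempty, convex and weakly compact. The payoff $X$ and the benchmark $Y$ are continuous on $\Xi$, with values in a common interval of length $B>0$.

Every Wasserstein ball on a compact support qualifies. For a function $Z$ on $\Xi$, write $S_n^Z=\sum_{k=1}^nZ(\xi_k)$.

**Definition 1 (Adaptive ambiguity).** $\mathcal P^{[n]}$ is the set of laws of $(\xi_1,\dots,\xi_n)$ under which the conditional law of each $\xi_k$, given $\xi_1,\dots,\xi_{k-1}$, lies in $\mathcal P$ almost surely.

**Example 1 (Failure after two periods).** Let $\Xi=[0,3]$, $\hat P=\delta_1$, $Y=\xi$ and $X=\min(2\xi,2)$. The function $(t-X)^+-(t-Y)^+$ is nonpositive for $t\le2$. For $t>2$ it is at most $Y-X=|\xi-1|-1$. So DRSOSD holds on $\mathcal B(1)$.

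Take any $\epsilon'\in(0,1]$ and put $q=\epsilon'/2$. Draw $\xi_1$ from $(1-q)\delta_1+q\delta_3$. If $\xi_1=1$, set $\xi_2=1+q$. Otherwise draw $\xi_2$ from $(1-q)\delta_1+q\delta_0$. This law belongs to $\mathcal B(\epsilon')^{[2]}$. Under it, $S_2^Y\ge2+q$ surely, while $S_2^X=2$ with probability $q^2$. Dominance therefore fails, however small $\epsilon'$ is.

The strongest extension of Montes et al. does survive repetition. It also survives when the position is mixed with the benchmark.

**Proposition 1 (A sufficient condition).** *Under Assumption 1, suppose that for some $\kappa\ge1$ the payoff $Z=Y+\kappa(X-Y)$ satisfies*
$$\mathbb E_P(t-Z)^+\le\mathbb E_{P'}(t-Y)^+\qquad\forall t\in\mathbb R,\ \ \forall P,P'\in\mathcal P .$$
*Then $S_n^X\succeq_{(2)}^{\mathbb P}S_n^Y$ for every $n$ and every $\mathbb P\in\mathcal P^{[n]}$.*

*Proof.* The function $t\mapsto\max_P\mathbb E_P(t-Z)^+$ is convex, vanishes for small $t$, and has slope one for large $t$. It thus equals $\mathbb E(t-\zeta)^+$ for a bounded random variable $\zeta$. Under every member of $\mathcal P$, $Z$ dominates $\zeta$ and $\zeta$ dominates $Y$.

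Let $u$ be nondecreasing and concave. Replace the summands by independent copies of $\zeta$, starting from the last and conditioning on the past each time. This gives
$$\mathbb Eu(S_n^Z)\ge\mathbb Eu(\zeta_1+\dots+\zeta_n)\ge\mathbb Eu(S_n^Y).$$
Since $S_n^X=\kappa^{-1}S_n^Z+(1-\kappa^{-1})S_n^Y$, concavity finishes the proof. ∎

Corollary 1 will show that, one exponential utility at a time, this is the only mechanism that works in the long run.

To treat sums and products together, we use a family of orders of the type introduced by Meyer (1977).

**Definition 2 (Dominance premium).** For bounded $U,V$ and $\gamma\in[0,\infty)$, write $U\succeq_\gamma V$ if
$$\int_{-\infty}^te^{\gamma(s-t)}\big(F_U(s)-F_V(s)\big)\,ds\le0\qquad\forall t\in\mathbb R.\tag{1}$$
Let $\succeq_\infty$ denote first-order dominance. The premium at horizon $n$ is
$$\pi_n=\min\{c\in\mathbb R:\ S_n^X+nc\succeq_\gamma S_n^Y\ \text{ under every }\mathbb P\in\mathcal P^{[n]}\}.$$

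The case $\gamma=0$ is SOSD of total earnings. The case $\gamma=1$ is SOSD of $e^U$ over $e^V$, so it compares compounded wealth when $X$ and $Y$ are log-returns. Multiplying (1) by $\gamma$ and letting $\gamma\to\infty$ shows that $\succeq_\infty$ is the intersection of the orders with finite $\gamma$.

Let $u_a(s)=-e^{-as}/a$ for $a\ne0$. Then
$$U\succeq_\gamma V\ \Longrightarrow\ \mathbb Eu_a(U)\ge\mathbb Eu_a(V)\qquad\text{whenever }a\ge-\gamma.\tag{2}$$
Indeed, $\mathbb Eu_a(V)-\mathbb Eu_a(U)=\int e^{-(a+\gamma)s}e^{\gamma s}(F_U-F_V)\,ds$ for finite $\gamma$. The first factor is positive and nonincreasing, so (2) follows from (1) by integration by parts.

## 3. Exact Long-Run Premium

For $a\neq0$, let $\underline C_a(Z)$ and $\overline C_a(Z)$ be the minimum and maximum over $P\in\mathcal P$ of the certainty equivalent $-a^{-1}\log\mathbb E_Pe^{-aZ}$. Define
$$\rho(a)=\begin{cases}\displaystyle\inf_{\kappa\ge1}\frac{\overline C_a(Y)-\underline C_a\big(Y+\kappa(X-Y)\big)}{\kappa},&a>0,\\[3mm]\displaystyle\inf_{\kappa\ge1}\frac{\overline C_a\big(X+\kappa(Y-X)\big)-\underline C_a(X)}{\kappa},&a<0,\end{cases}$$
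and
$$\pi_\infty=\sup\{\rho(a):\ a\in\mathbb R\setminus\{0\},\ a\ge-\gamma\}.$$

**Theorem 1 (Long-run premium).** *Under Assumption 1, for every $\gamma\in[0,\infty]$ and $n\ge2$,*
$$-12B\Big(\frac{\log n}{n}\Big)^{1/4}\ \le\ \pi_n-\pi_\infty\ \le\ 120B\,n^{-1/3}.$$
*If $\pi_\infty<0$, then for all large $n$ we have $S_n^X\succeq_\gamma S_n^Y$ under every law in $\mathcal P^{[n]}$. If $\pi_\infty>0$, then for all large $n$ dominance fails under a law that uses at most two members of $\mathcal P$ and switches at most once.*

The error bounds do not depend on $\mathcal P$, $\gamma$ or the dimension of $\Xi$. Adding $c$ to $X$ lowers $\pi_n$ and each $\rho(a)$ by $c$. Both statements in the next corollary therefore say that $\pi_\infty\le0$ for $\gamma=0$.

**Corollary 1 (The long-run extension of SOSD).** *Under Assumption 1, the following are equivalent.*

1. *For every $c>0$ and all large $n$, $S_n^X+nc\succeq_{(2)}^{\mathbb P}S_n^Y$ for all $\mathbb P\in\mathcal P^{[n]}$.*
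2. *For every $c>0$ and $a>0$, there is $\kappa\ge1$ such that*
$$\mathbb E_Pu_a\big(Y+\kappa(X+c-Y)\big)\ge\mathbb E_{P'}u_a(Y)\qquad\forall P,P'\in\mathcal P .$$

**Example 1, continued.** Take $\mathcal P=\mathcal B(\epsilon')$ and $\gamma=0$. By Jensen's inequality, $\overline C_a(Y)=1+\epsilon'$. The concave function $Y+\kappa(X-Y)$ has minimum $-(\kappa-3)^+$, attained at an endpoint of $\Xi$. Either endpoint can receive mass $q$, so the worst-case certainty equivalent exceeds this minimum by at most $\log(1/q)/a$. Hence
$$\pi_\infty=\min_{\kappa\ge1}\frac{1+\epsilon'+(\kappa-3)^+}{\kappa}=\frac{1+\epsilon'}3 .$$
A same-distribution comparison would predict a nonpositive premium. A two-distribution comparison without leverage would predict $1+\epsilon'$.

### 3.1 Preliminaries

It suffices to prove Theorem 1 for finite $\gamma$, since for $\gamma=\infty$ both $\pi_n$ and $\pi_\infty$ are the suprema of their values over finite $\gamma$. A common increasing affine change of $X$ and $Y$ only rescales $\gamma$ and the premiums. We thus assume that $X,Y\in[0,1]$ and $B=1$.

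Put $D=Y-X$. Let $R_a=e^{-aY}$ for $a\ge0$ and $R_a=e^{-aX}$ for $a<0$, and set
$$\Lambda_P(a,\theta)=\log\mathbb E_P[R_ae^{\theta D}],\qquad \ell(a)=\min_{P\in\mathcal P}\Lambda_P(a,0).$$
Substituting $\theta=|a|\kappa$ gives
$$\rho(a)=\inf_{\theta\ge|a|}\frac{\max_P\Lambda_P(a,\theta)-\ell(a)}{\theta}.\tag{3}$$
Both $\rho(a)$ and $\pi_n$ lie in $[\min D,\max D]\subseteq[-1,1]$.

The function $D$ ranges over an interval of length at most $2$, even after a constant is added to $X$. Since $\partial_\theta^2\Lambda_P$ is a variance of $D$, it lies in $[0,1]$.

We use two standard results.

- **Minimax theorem** (Sion 1958). Suppose $F(p,\theta)$ is continuous and concave in $p$ on a compact convex set, and continuous and convex in $\theta$ on a convex set. Then $\max_p\inf_\theta F=\inf_\theta\max_pF$.
- **Maximal inequality** (Hoeffding 1963). Partial sums $S_k$ of i.i.d. variables with mean $\mu$ and values in an interval of length $2$ satisfy $\Pr(\max_{k\le n}|S_k-k\mu|>L)\le2e^{-L^2/(2n)}$.

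We also need a lower bound of Cramér type that holds for all adaptive laws. Its proof uses quadratic smoothing, as in Nesterov (2005), to build a potential function. Here $\|\cdot\|$ is the Euclidean norm and $\mathbf 1=(1,1)$.

**Lemma 1.** *Let $K\subseteq\mathbb R_+^2$ be closed and convex with $0\in K$, and put $\phi(z)=\inf_{\lambda\in K}\langle\lambda,z\rangle$. Let $Z:\Xi\to\mathbb R^2$ be continuous with $\|Z\|\le r$. Suppose that, for some finite $h\ge0$,*
$$\log\mathbb E_Pe^{\langle\lambda,Z\rangle}\ge-h\qquad\forall P\in\mathcal P,\ \forall\lambda\in K.$$
*If $L>0$ and $L^2\ge2nr^2$, then under every law in $\mathcal P^{[n]}$,*
$$\mathbb E\,e^{\phi(S_n^Z+L\mathbf 1)}\ge\tfrac14\exp\!\big(-nh(1+2nr^2/L^2)\big).$$

*Proof.* Choose $s>0$ so that $(L^2-nr^2)/(2s)=nh+\log2$. Let
$$\phi_s(z)=\min_{\nu\in K}\{\langle\nu,z\rangle+\tfrac s2\|\nu\|^2\},$$
with minimizer $\lambda=\lambda(z)$. Strong convexity gives
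$$\langle\nu,z\rangle+\tfrac s2\|\nu\|^2\ge\phi_s(z)+\tfrac s2\|\nu-\lambda\|^2\qquad\forall\nu\in K.\tag{4}$$
Adding $\langle\nu,w\rangle$ to both sides and minimizing over $\nu$ yields
$$\phi_s(z+w)\ge\phi_s(z)+\langle\lambda,w\rangle-\|w\|^2/(2s).$$
Since $\phi_s(0)=0$, conditioning one period at a time gives
$$\mathbb Ee^{\phi_s(S_n^Z)}\ge e^{-nh-nr^2/(2s)}.\tag{5}$$

If $s\|\lambda\|>L$, then (4) with $\nu=0$ gives $\phi_s(z)\le-L^2/(2s)$. Otherwise $s\lambda\le L\mathbf1$ coordinatewise, and (4) gives
$$\langle\nu,z+L\mathbf 1\rangle\ge\langle\nu,z+s\lambda\rangle\ge\phi_s(z)\qquad\forall\nu\in K.$$
In both cases, $e^{\phi_s(z)}\le e^{\phi(z+L\mathbf1)}+e^{-L^2/(2s)}$.

By the choice of $s$, the last term is half the right side of (5). Hence $\mathbb Ee^{\phi(S_n^Z+L\mathbf1)}\ge\frac12e^{-nh-nr^2/(2s)}$. Finally,
$$\frac{nr^2}{2s}\le(nh+\log2)\frac{2nr^2}{L^2}\le nh\,\frac{2nr^2}{L^2}+\log2.\qquad∎$$

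### 3.2 Proof of the upper bound

Let $\delta=40n^{-1/3}$. We must show that $\pi_n\le\pi_\infty+3\delta$, and may assume $\delta\le1$.

Replace $X$ by $X+\pi_\infty+2\delta$, and redefine $D,R_a,\Lambda_P,\ell,\rho$ accordingly. Now $-1\le X\le4$, and $\rho(a)\le-2\delta$ for all nonzero $a\ge-\gamma$. Fix $\mathbb P\in\mathcal P^{[n]}$. We prove (1) for $U=S_n^X+n\delta$ and $V=S_n^Y$.

**Step 1: one-period estimates.** Fix a nonzero $a\ge-\gamma$. By (3), some $\theta\ge|a|$ satisfies $\Lambda_P(a,\theta)\le\ell(a)-\frac32\delta\theta$ for all $P\in\mathcal P$.

As $\ell(a)\le\Lambda_P(a,0)$, convexity gives $\partial_\theta\Lambda_P(a,0)\le-\frac32\delta$. The derivative is therefore at most $-\delta$ on $(-\infty,\delta/2]$. With $\theta_a=\max(\theta,\delta/2)$, we obtain, for all $P\in\mathcal P$,
$$\Lambda_P(a,\theta_a)\le\ell(a)-\delta\theta_a,\qquad\quad\Lambda_P(a,-k)\ge\ell(a)\quad\forall k\ge0.\tag{6}$$

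**Step 2: losses.** Since $U\ge-n$ and $V\le n$, it suffices to check (1) for $|t|\le n$. Its left side equals $I_+-I_-$, where
$$I_+=\int_0^{2n}e^{-\gamma v}\,\mathbb P(U\le t-v<V)\,dv,\qquad I_-=\int_0^\infty e^{-\gamma v}\,\mathbb P(V\le t-v<U)\,dv.$$
Set
$$L=\frac{n\delta}6,\qquad\sigma=\frac{t-2L}n\in[-\tfrac43,1],\qquad J=\int_0^Le^{-\gamma v}dv,\qquad\psi(a)=-a\sigma-\ell(a).$$
Let $h$ be the supremum of $\psi(a)$ over nonzero $a\ge-\gamma$. Since $|\psi(a)|\le6|a|$, we have $h\in[0,\infty]$.

On the event $\{S_n^X\le s\le S_n^Y\}$ we have $\prod_kR_a(\xi_k)e^{\theta_aD(\xi_k)}\ge e^{-as}$, because $\theta_a\ge|a|$. Markov's inequality, successive conditioning and (6) give
$$\mathbb P(U\le s<V)\le\exp\big(as+n\ell(a)-n\delta\theta_a\big).$$
Since $\gamma+a\ge0$,
$$\int_0^{2n}e^{-(\gamma+a)v}dv\le\frac{2n}L\int_0^Le^{-(\gamma+a)v}dv\le\frac{12}\delta e^{|a|L}J .$$
Using $t=n\sigma+2L$ and $3|a|L\le n\delta\theta_a/2$, we get
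$$I_+\le\frac{12J}\delta\exp\big(-n\psi(a)-n\delta\theta_a/2\big).$$
Now $\theta_a\ge\max(|a|,\delta/2)\ge\psi(a)/12+\delta/4$. Letting $\psi(a)$ approach $h$ gives
$$I_+\le\frac{12J}\delta\exp\big(-nh(1+\delta/24)-n\delta^2/8\big).\tag{7}$$
If $h=\infty$, then $I_+=0$ and we are done. Assume $h<\infty$.

**Step 3: gains.** Take
$$Z=(\sigma-Y,\ X-\sigma),\qquad K=\{\lambda\in\mathbb R_+^2:\lambda_1-\lambda_2\ge-\gamma\},\qquad r=6.$$
For $\lambda\in K$, put $a=\lambda_1-\lambda_2$. If $a\neq0$, the second inequality in (6) gives
$$\log\mathbb E_Pe^{\langle\lambda,Z\rangle}=a\sigma+\Lambda_P\big(a,-\min(\lambda_1,\lambda_2)\big)\ge-h.$$
The case $a=0$ follows by continuity. Also $2nr^2/L^2=2592/(n\delta^2)\le\delta/24$, so Lemma 1 applies.

For this $K$, we have $\phi(z)=\gamma\min(z_2,0)$ when $z_1\ge0$ and $z_1+z_2\ge0$, and $\phi(z)=-\infty$ otherwise. Consider
$$z=S_n^Z+L\mathbf1=(t-L-V,\ S_n^X-t+3L).$$
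Since $U\ge S_n^X+3L$, we have $z_2\le U-t$. If $\phi(z)$ is finite, it follows that $V\le\min(t,U)-L$. In that case,
$$\int_0^\infty e^{-\gamma v}\mathbb 1\{V\le t-v<U\}\,dv\ge Je^{\gamma\min(U-t,0)}\ge Je^{\phi(z)}.$$
Lemma 1 now yields
$$I_-\ge\frac J4\exp\big(-nh(1+\delta/24)\big).$$
Because $e^{n\delta^2/8}=e^{8000/\delta}\ge48/\delta$, comparison with (7) gives $I_+\le I_-$. ∎

### 3.3 Proof of the lower bound

The adversary uses one distribution as long as the payoff keeps falling behind the benchmark. Afterwards it switches to a distribution that minimizes the weight the utility gives to the path. Exponential tilting along a linear barrier is a standard tool for branching random walks, whose speed formula (Biggins 1976) resembles (3).

Fix a nonzero $a\ge-\gamma$, and put
$$b=|a|,\qquad\delta=6(\log n/n)^{1/4},\qquad L=\sqrt{2n\log n}\ge1.$$
We must show that $\pi_n\ge\rho(a)-2\delta$, and may assume $\delta\le1$. Then $\delta n\ge\delta^2n\ge24L$.

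Replace $X$ by $X+\rho(a)-2\delta$. Now $\rho(a)=2\delta\le\max D$, so $D\ge2\delta-2$. By (2), it suffices to find a law under which $\mathbb Eu_a(S_n^Y)>\mathbb Eu_a(S_n^X)$.

**Step 1: two distributions.** By (3) and the minimax theorem, some $P_1\in\mathcal P$ satisfies
$$\Lambda_{P_1}(a,\theta)\ge\ell(a)+2\delta\theta\qquad\forall\theta\ge b.$$
Let $P_0$ attain $\ell(a)$, and put $R=R_ae^{-\ell(a)}$. Then $\mathbb E_{P_0}R=1$.

On $[b,\infty)$, the function $\theta\mapsto\log\mathbb E_{P_1}[Re^{\theta(D-\delta)}]$ is at least $\delta\theta$. It therefore has a minimizer, which we call $\theta$ from now on, and its minimum $g$ satisfies $g\ge\delta\theta$. Define a probability measure by
$$dQ=Re^{\theta(D-\delta)-g}\,dP_1.$$
First-order optimality gives $\mu:=\mathbb E_QD\ge\delta$, with equality if $\theta>b$.

**Step 2: the law.** Let $W_k=S_k^D-\delta k$, and let $\tau$ be the first $k$ with $W_k<-L$. Draw $\xi_k$ from $P_1$ when $k\le\tau$, and from $P_0$ afterwards. This law lies in $\mathcal P^{[n]}$.

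Write $\Pi_k=\prod_{j\le k}R(\xi_j)$ and $v(z)=(e^{bz}-1)/b\ge z$. For either sign of $a$,
$$u_a(S_n^Y)-u_a(S_n^X)=e^{n\ell(a)}\,\Pi_n\,v(S_n^D).$$
We show that $\mathbb E[\Pi_nv(S_n^D)]>0$.

Let $\mathbb Q=Q^{\otimes n}$. Every bounded function $G$ of the first $k$ draws that vanishes outside $\{\tau\ge k\}$ satisfies
$$\mathbb E[\Pi_kG]=e^{kg}\,\mathbb E_{\mathbb Q}[e^{-\theta W_k}G].\tag{8}$$
The event $A=\{\max_{k\le n}|S_k^D-k\mu|\le L\}$ implies $\tau>n$. The maximal inequality gives $\mathbb Q(A^c)\le2/n\le1/2$.

**Step 3: paths that never switch.** On $\{\tau>n\}$ we have $S_n^D\ge\delta n-L\ge\delta n/2$. We claim that, on $A$,
$$e^{-\theta W_n}v(S_n^D)\ge e^{-\theta L}\delta n/2.$$
If $\mu=\delta$, this follows from $W_n\le L$. Otherwise $\theta=b$, and the left side equals
$$\frac{e^{b\delta n}-e^{-bW_n}}b\ge\frac{e^{b\delta n}-e^{bL}}b\ge\delta n-L.$$
By (8),
$$\mathbb E[\Pi_nv(S_n^D);\ \tau>n]\ge\frac{\delta n}4e^{ng-\theta L}\ge6e^{ng-\theta L}.\tag{9}$$

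**Step 4: paths that switch.** On $\{\tau=k\}$ we have $W_k\ge-L-2$. Hence
$$S_n^D\ge\delta k-L-2-2(n-k)\ge\delta n/2-3(n-k).$$
A negative contribution thus requires $n-k>\delta n/6$. For such $k$, the identity $\mathbb E_{P_0}R=1$, equation (8) and the bound $g\ge\delta\theta$ give
$$\mathbb E[\Pi_n;\tau=k]=\mathbb E[\Pi_k;\tau=k]\le e^{ng+\theta(L+2-\delta^2n/6)}\,\mathbb Q(\tau=k)\le e^{ng-\theta L}\,\mathbb Q(\tau=k).$$
Since $v(S_n^D)\ge-2n$ and $\mathbb Q(\tau\le n)\le2/n$, the paths that switch contribute at least $-4e^{ng-\theta L}$. Together with (9), this makes the expectation positive.

The same law violates dominance at every smaller premium. Taking the supremum over $a$ completes the proof of Theorem 1. ∎

## 4. Application to Portfolio Optimization

Example 1 shows that, for piecewise linear concave payoffs, a Wasserstein certificate may cover no adaptive ambiguity at all. We now turn to linear portfolios and summed returns, so $\gamma=0$.

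**Assumption 2.** The support $\Xi\subset\mathbb R^m$ is a box of $\ell_1$-diameter $\Delta$, and the transport cost is the $\ell_1$-norm. The payoffs are $X=x^\top\xi$ and $Y=x_0^\top\xi$, where $x_0$ is equally weighted on a nonempty subset of the assets.

This includes both benchmarks in the experiments of Peng and Delage: a single asset and the equally weighted portfolio.

**Theorem 2 (The radius covered by a one-period certificate).**

*(a) Suppose that Assumption 2 holds, that $0<\epsilon\le\Delta$, and that $X\succeq^P_{(2)}Y$ for all $P\in\mathcal B(\epsilon)$. Let $\epsilon'=\epsilon e^{-20\Delta/\epsilon}$. Then, for all sufficiently large $n$, $S_n^X\succeq_{(2)}^{\mathbb P}S_n^Y$ for every $\mathbb P\in\mathcal B(\epsilon')^{[n]}$.*

*(b) There are instances of Assumption 2 with two assets, three observations and arbitrarily large $\Delta/\epsilon$ in which the following holds. Some long-only portfolio satisfies DRSOSD on $\mathcal B(\epsilon)$ and has a higher empirical mean than $x_0$. Yet, for $\epsilon'=\epsilon e^{-\Delta/(1000\epsilon)}$, each long-only portfolio other than $x_0$ violates dominance under some law in $\mathcal B(\epsilon')^{[n]}$ for all sufficiently large $n$.*

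*Proof of (a).* After a common increasing affine change of $X$ and $Y$, we may assume that $Y$ is the sum of the benchmark's coordinates, each measured from its lower bound. Then $Y$ is 1-Lipschitz and $0\le Y\le\Delta$.

Let $D=Y-X$ attain its maximum $d$ at $\xi^*$. If $d\le0$, dominance holds on every path, so assume $d>0$. Put
$$\eta=\frac\epsilon{2\Delta}\le\frac12,\qquad a_0=\frac2\epsilon,\qquad\omega=e^{-a_0\Delta}=e^{-1/\eta},\qquad\beta=\eta\omega.$$
Since $e^{6z}\ge2048z^4$ for $z\ge2$, we have $\epsilon'\le\epsilon\beta^4/2048$. Relocating mass at most $\eta$ in a member of $\mathcal B(\epsilon/2)$ produces a member of $\mathcal B(\epsilon)$.

By Theorem 1, it suffices to bound $\rho(a)$, computed for $\mathcal B(\epsilon')$, by a negative constant for all $a>0$.

**Case 1: $a\ge a_0$.** Define $\bar y$ by $\mathbb E_{\hat P}(\bar y-Y)^+=\epsilon/2$. In a box, $Y$ can be raised at unit transport cost until it reaches its maximum. So some $P\in\mathcal B(\epsilon/2)$ has $Y\ge\min(\bar y,\max Y)$ almost surely.

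If a point $\xi$ had $X(\xi)<t:=\min(Y(\xi),\bar y)$, then $(1-\eta)P+\eta\delta_\xi$ would violate SOSD at $t$. Hence $\max(X-Y,X-\bar y)\ge0$ on $\Xi$. The minimax theorem gives $\alpha\in[0,1]$ with
$$(1-\alpha)(X-Y)+\alpha(X-\bar y)\ge0\quad\text{on }\Xi.$$
Here $\alpha>0$ because $d>0$. Thus $Y+\kappa(X-Y)\ge\bar y$ for $\kappa=1/\alpha$.

Let $y_1=\bar y-\epsilon/8$. Every $P\in\mathcal B(\epsilon')$ has $\mathbb E_P(y_1-Y)^+\ge\epsilon/4$. Since $e^z\ge2z^+$, this gives $\mathbb E_Pe^{a(y_1-Y)}\ge1$. Therefore $\overline C_a(Y)\le y_1$, and
$$\rho(a)\le-\alpha\epsilon/8.$$

**Case 2: $0<a<a_0$.** Put $w=e^{-aY}\in[\omega,1]$, $\theta^*=\beta^3/(64d)$ and $\theta=\max(a,\theta^*)$. The hypothesis, applied to $u_a$, gives
$$a\,\mathbb E_{P'}[wD]\le\mathbb E_{P'}[w(e^{aD}-1)]\le0\qquad\forall P'\in\mathcal B(\epsilon).\tag{10}$$
We claim that
$$\mathbb E_P[w(e^{\theta D}-1)]\le-\beta^4/256\qquad\forall P\in\mathcal B(\epsilon').\tag{11}$$

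If $a\ge\theta^*$, apply (10) to $P'=(1-\eta)P+\eta\delta_{\xi^*}$. The left side of (11) is then at most $-\eta\omega ad\le-\beta^4/64$.

If $a<\theta^*$, let $H=\{D<-4d/\beta\}$ and $\tilde D=\max(D,-4d/\beta)$. We have $\mathbb E_P[w\tilde D]\le-\beta d/2$ in each of two subcases.

- If $P(H)\ge\eta/2$, then $\mathbb E_P[w\tilde D]\le d-2d=-d$.
- If $P(H)<\eta/2$, move all the mass on $H$, and a fraction $\eta/2$ of the rest, to $\xi^*$. The moved mass lies in $[\eta/2,\eta]$. So (10) gives $\mathbb E_P[w\tilde D]\le\mathbb E_P[wD;H^c]\le-\beta d/2$.

Now $D\le\tilde D$ and $|\theta^*\tilde D|\le\beta^2/16$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the left side of (11) by $-\beta^4/128+\beta^4/256$. This proves the claim.

The function $w$ is $a_0$-Lipschitz. For $P,P_0\in\mathcal B(\epsilon')$ we thus have $\mathbb E_Pw-\mathbb E_{P_0}w\le2a_0\epsilon'\le\beta^4/512$. Combining this with (11) and $w\le1$ gives
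$$\mathbb E_P[we^{\theta D}]\le(1-\beta^4/512)\,\mathbb E_{P_0}w.$$
By (3), $\rho(a)\le-\beta^4/\big(512\max(a_0,\theta^*)\big)$. ∎

*Proof of (b).* Write $\xi=(Y,Z)\in[-N,8]\times[0,24]$ with $N$ large, so that $x_0=(1,0)$ and $\Delta=N+32$. Take the observations $(-1,24)$, $(8,0)$, $(8,0)$ and the radius $\epsilon=1/20$. The unit of return is immaterial. Long-only portfolios have payoffs $X_s=(1-s)Y+sZ$ with $s\in[0,1]$, and empirical means $5+3s$.

**Feasibility of $s=1/49$.** Since $X_s\ge\min(Y,0)$, the SOSD inequality holds pointwise for $t\le0$. For $t>0$, note that $Y\le-\frac12$ implies $X_s\le0$. Hence
$$(t-X_s)^+-(t-Y)^+\le s(Y-Z)\mathbb 1\{X_s<t\}\le sG,\qquad G:=Y^+-Z\,\mathbb 1\{Y\le-\tfrac12\}.$$
Each observation $\hat\xi$ satisfies $G(\xi)\le G(\hat\xi)+49\|\xi-\hat\xi\|_1$ for all $\xi\in\Xi$. For $(8,0)$ this holds because $G\le8$. For $(-1,24)$, either $Y\le-\frac12$ and $G=-24+|Z-24|$, or $|Y+1|>\frac12$ and $G\le|Y+1|\le-24+49|Y+1|$. Therefore $\mathbb E_PG\le-8/3+49/20<0$ on $\mathcal B(\epsilon)$.

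**Failure of every $s>0$.** Take $a=1/4$ and $q=e^{-N/40}$. For large $N$ we have $q\Delta\le e^{-\Delta/50}/20=\epsilon'$. So $P_1=(1-q)\hat P+q\delta_{(-N,0)}$ lies in $\mathcal B(\epsilon')$. Extending the notation $X_{s'}$ to all $s'\ge0$, we compute
$$\mathbb E_{\hat P}e^{-aY}=\tfrac13(e^{1/4}+2e^{-2})<0.52,$$
$$\mathbb E_{P_1}e^{-aX_{s'}}\ge qe^{N/40}=1\quad(s'\le0.9),\qquad\mathbb E_{\hat P}e^{-aX_{s'}}\ge\tfrac23e^{2(s'-1)}>0.54\quad(s'\ge0.9).$$
Since $Y+\kappa(X_s-Y)=X_{\kappa s}$, it follows that
$$\rho(1/4)\ge\inf_{\kappa\ge1}\frac{\max\{4\log(54/52),\ 8(\kappa s-1)\}}\kappa>0.$$
Theorem 1 completes the proof. ∎

## 5. Concluding Remarks

DRSOSD is preserved by independent repetition, but adaptive repetition can destroy it. Under Assumption 1, the long-run premium is determined by one-period best-case and worst-case certainty equivalents, together with a leverage parameter. In the portfolio model of Assumption 2, a one-period certificate always covers some adaptive ambiguity at long horizons. The radius covered can be exponentially small in $\Delta/\epsilon$.

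Theorem 1 does not decide exact dominance when $\pi_\infty=0$, and we do not claim that its error exponents are optimal. Its constants are too large for short horizons, where Proposition 1 provides a sufficient condition for SOSD of sums.
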